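# Sample Size Thresholds for the Tensor Envelope Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few subjects suffice for likelihood estimation in the tensor envelope model of Li and Zhang (2017). Their algorithms start from least squares residuals, and so need more subjects than predictors. We show that the likelihood itself often does not. For matrix responses, we determine exactly when it is almost surely bounded, for all sample sizes and all numbers of predictors. This covers every square response and, with one exceptional family, every rectangular response whose envelope dimensions are at most a quarter of the sides. For an $r\times r$ response with larger envelope dimension $w\le r/2$ and $p$ predictors in general position, the threshold is $n=\min(p+1,w+2)$. When $n=w+1\le p$, the likelihood is bounded with positive probability if and only if $n$ is at most the Radon–Hurwitz number of $r$. For large tensors of order $m\ge3$ with comparable sides and envelope fractions $u_k/r_k$ bounded away from one, a saturated design has a phase transition at $\sum_k u_k/r_k=m-1$. Above it, no sample size suffices. At any fixed distance below it, the maximum likelihood estimator exists almost surely from a single observation.

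## 1 Introduction

An imaging study typically records a large array on each of a few subjects. The covariates, such as genetic markers, may well outnumber the subjects. Li and Zhang (2017) proposed to regress such a tensor response on a vector predictor under two assumptions: the error covariance is separable, and the coefficient lies in a product of low-dimensional reducing subspaces, the tensor envelope. They proved that the maximum likelihood estimator (MLE) is asymptotically at least as efficient as least squares, and reported good numerical results with twenty subjects. We ask how far the sample size can be lowered before the likelihood ceases to have a maximum.

Three lines of research bear on this question. The first concerns envelope models for vector and matrix responses (Cook et al., 2010; Ding and Cook, 2018). With $r$ responses and $p$ predictors, the vector envelope likelihood requires $n\ge p+r$, just as the unrestricted likelihood does. Smaller samples have been handled by regularization (Kwon and Zou, 2023). The second line, which is closest to ours, concerns separable covariances without an envelope. Following Dutilleul (1999), Soloveychik and Trushin (2016) and Drton et al. (2021), exact thresholds were found by Derksen and Makam (2021) for matrices and by Derksen et al. (2022) for tensors. They used the link with invariant theory described by Améndola et al. (2021). Thresholds for accurate estimation appear in Franks et al. (2021) and He and Cheng (2026). Applied to regression residuals, none of these results gives a guarantee when $p\ge n$. The third line concerns Gaussian graphical models, where the MLE can exist with probability strictly between zero and one (Buhl, 1993; Gross and Sullivant, 2018).

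In this article, we prove lower bounds on the sample size for the tensor envelope likelihood, together with matching upper bounds. The new difficulty is that the envelope is estimated. For a fixed envelope, the covariance is fitted to generic data with one block deleted. When the envelope varies, the likelihood searches over all positions of that block, and a single degenerate position makes it unbounded.

Our contributions are threefold. First, we find the exact threshold for almost sure boundedness for all square responses, and for rectangular responses under condition (3) below. In contrast to the vector case, it stays bounded as $p$ grows, provided the envelope is not too large. Second, we show that the zero–one law of separable models fails. For square responses, a saturated design and envelope dimensions at most half the side, what happens one subject below the threshold is decided by Adams's theorem on vector fields on spheres. Third, for large tensors of order three or more with comparable sides and envelope fractions bounded away from one, we locate the boundary on the envelope dimensions beyond which residual degrees of freedom are indispensable.

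Section 2 fixes notation and states the results we use. Section 3 describes the model and a criterion for boundedness. Section 4 gives the thresholds, Section 5 evaluates them for some image sizes, and Section 6 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 Preparations

### 2.1 Tensor notations

A tensor in $\mathbb R^{r_1\times\cdots\times r_m}$, with all $r_k\ge2$, has $V=\prod_kr_k$ entries, indexed by $i=(i_1,\ldots,i_m)$. We write $[\![Y;A_1,\ldots,A_m]\!]$ for $Y$ multiplied by $A_k$ along each mode $k$. We also regard $Y$ as a multilinear form, so that it can be restricted to a product of subspaces.

A family of bilinear forms on $\mathcal A\times\mathcal C$ has a common left kernel in $\mathcal A$. We call its codimension the *left rank* of the family, and define the *right rank* likewise.

A *weight* is a tuple $x=(x_1,\ldots,x_m)$ in which each $x_k\in\mathbb R^{r_k}$ has entries summing to zero. We put $x(i)=\sum_kx_k(i_k)$.

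### 2.2 Known results

**Fact 1** (Derksen and Makam, 2021; Derksen et al., 2022). For $\nu$ independent mean-zero normal tensors with unknown separable covariance, the likelihood is almost surely bounded if
$$\nu V+\sum_{\emptyset\ne I\subseteq\{1,\ldots,m\}}(-1)^{|I|}\gcd(r_k:k\in I)^2\ge0 .$$
Otherwise it is always unbounded.

For $\nu\ge2$, define
$$t_0=0,\qquad t_1=1,\qquad t_{j+1}=\nu t_j-t_{j-1}.\tag{1}$$
Then $t_j^2-t_{j-1}t_{j+1}=1$, and $t_{j+1}/t_j$ decreases to the root $z\ge1$ of $z+1/z=\nu$.

**Fact 2** (Kac, 1980). Suppose $(r_1,r_2)=\alpha(t_j,t_{j-1})+\beta(t_{j+1},t_j)$ with integers $\alpha,\beta\ge0$ and $j\ge2$. After invertible changes of the row and column bases, almost every $\nu$-tuple of $r_1\times r_2$ matrices is a direct sum of $\alpha$ copies of one generic $t_j\times t_{j-1}$ tuple and $\beta$ copies of one generic $t_{j+1}\times t_j$ tuple.

Kac works over $\mathbb C$. The real statement follows because the two summands have open orbits and so can be chosen real, and real tuples that are equivalent over $\mathbb C$ are equivalent over $\mathbb R$.

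**Fact 3** (Adams, 1962; Adams et al., 1965). Write $r=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, and let $\rho(r)=8a+2^b$ be the Radon–Hurwitz number. There exist $n$ real $r\times r$ matrices all of whose nontrivial linear combinations are invertible if and only if $n\le\rho(r)$.

## 3 Models

### 3.1 Tensor envelope model

The model of Li and Zhang (2017) is
$$Y_j=B\,\bar\times_{m+1}X_j+\varepsilon_j,\qquad \operatorname{vec}(\varepsilon_j)\sim N(0,\Sigma_m\otimes\cdots\otimes\Sigma_1),\qquad j=1,\ldots,n,$$
where the errors are independent, $\bar\times_{m+1}$ contracts the last mode, and
$$B=[\![\Theta;\Gamma_1,\ldots,\Gamma_m,I]\!],\qquad \Sigma_k=\Gamma_k\Omega_k\Gamma_k^{\mathsf T}+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^{\mathsf T}.$$
Here $(\Gamma_k,\Gamma_{0k})$ is orthogonal and $\Gamma_k$ has $u_k$ columns, with $1\le u_k\le r_k$. The likelihood is maximized over $\Theta$, the bases, and positive definite $\Omega_k,\Omega_{0k}$. If a free intercept is included, $n$ should be replaced by $n-1$ throughout.

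The design is fixed, and only its row space matters. **From now on, $p$ denotes the rank of the design**, so $1\le p\le n$, and we put $\nu=n-p$. The *saturated* case $p=n$ includes every full-rank design with at least as many predictors as subjects.

An orthogonal transformation of the subject index turns the data into tensors $E_1,\ldots,E_\nu$ with mean zero and tensors $Z_1,\ldots,Z_p$ whose means range freely over $\bigotimes_k\operatorname{span}(\Gamma_k)$. Our probability statements use only that the data have an everywhere positive density. In particular, the envelope need not be correctly specified.

### 3.2 A criterion for boundedness

Call $\{i:i_k\le u_k\text{ for all }k\}$ the *core*. Given orthogonal matrices $O=(O_1,\ldots,O_m)$, let $E_j^O$ and $Z_j^O$ be the data in these bases, and put
$$W_i(O)=\sum_jE^O_j(i)^2+\mathbf 1\{i\notin\text{core}\}\sum_jZ_j^O(i)^2,\qquad S(O)=\{i:W_i(O)>0\}.$$

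**Proposition 1.** *The likelihood is unbounded if and only if there are $O$ and a weight $x$ with $x(i)<0$ on $S(O)$. If there are no $O$ and nonzero weight $x$ with $x(i)\le0$ on $S(O)$, then the MLE exists.*

This is a criterion of Hilbert–Mumford type, as in Améndola et al. (2021). For $m=1$ it gives the condition $\nu\ge r_1$ mentioned above, since otherwise the first basis vector can be taken orthogonal to every $E_j$.

For $m=2$, call a pair of nonzero subspaces $\mathcal A\subseteq\mathbb R^{r_1}$, $\mathcal C\subseteq\mathbb R^{r_2}$ a *block* if

- every $E_j$ vanishes on $\mathcal A\times\mathcal C$, and
- the restrictions of the $Z_j$ to $\mathcal A\times\mathcal C$ have left rank at most $u_1$ and right rank at most $u_2$.

The *size* of the block is $\dim\mathcal A/r_1+\dim\mathcal C/r_2$.

**Proposition 2.** *For $m=2$, the likelihood is unbounded if and only if some block has size greater than one. If no block has size at least one, then the MLE exists.*

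## 4 Thresholds

### 4.1 Square matrix response

**Theorem 1.** *Let $m=2$, $r_1=r_2=r$ and $w=\max(u_1,u_2)$. If $n>p$, the likelihood is almost surely bounded. If $n=p$, it is almost surely bounded if and only if*
$$u_1+u_2\le r\qquad\text{and}\qquad n>w+\frac{r-1}{r-w}.\tag{2}$$
*For every $p$, the MLE exists almost surely if $u_1+u_2<r$ and $n>w+1+(r-1)/(r-w-1)$.*

When $w\le r/2$, condition (2) reads $n\ge w+2$. When $w\le r/2-1$, the MLE exists almost surely for $n\ge w+3$. Thus the envelope dimension takes over the role of the number of predictors. The next result describes all smaller samples.

**Theorem 2.** *In Theorem 1, let $n=p$ and $w\le r/2$.*

*(a) If $n\le w$, the likelihood is always unbounded.*

*(b) If $n=w+1$, then outside a null set, the likelihood is bounded exactly when every nontrivial linear combination of $Y_1,\ldots,Y_n$ is invertible. This event has probability strictly between zero and one if $w+1\le\rho(r)$, and probability zero otherwise.*

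### 4.2 Rectangular matrix response

Let $r_1>r_2$, and assume
$$u_1\le r_1/4,\qquad u_2\le r_2/4,\qquad (u_1,u_2)\ne(1,1)\ \text{ if }\ r_1=2r_2-1.\tag{3}$$
Put $\kappa=r_1/r_2$, $q=\lceil\kappa\rceil-1$, and
$$N_1=u_1+q+\frac{r_2-1}{r_1-u_1-q},\qquad N_2=u_2+\frac{r_1-1-\nu u_2}{r_2-u_2}.$$

**Theorem 3.** *Let $m=2$, $r_1>r_2$, and assume (3).*

*(a) If $\nu<\kappa$, the likelihood is almost surely bounded if and only if $n>\max(N_1,N_2)$.*

*(b) If $\kappa<\nu<\kappa+1/\kappa$, take $j\ge2$ in (1) with $t_{j+1}/t_j\le\kappa<t_j/t_{j-1}$, and put $\alpha=r_1t_j-r_2t_{j+1}$. The likelihood is unbounded with positive probability if and only if $\alpha\ge1$ and at least one of the following holds:*
$$\text{(i)}\quad t_j\le u_1\ \text{ and }\ pt_j\le u_2+\frac{\alpha-1}{r_2-t_{j-1}-u_2};\qquad\quad\text{(ii)}\quad t_j\le u_2\ \text{ and }\ pt_j\le u_1.$$

*(c) If $\nu=\kappa$ or $\nu\ge\kappa+1/\kappa$, the likelihood is almost surely bounded.*

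*(d) Suppose $(u_1+1,u_2+1)$ satisfies (3), and $n$ exceeds both $N_1$ and $N_2$ computed with these dimensions and $\nu=0$. Then the MLE exists almost surely for every $p$.*

Parts (a)–(c) cover all $n$ and $p$. Part (c), like the case $n>p$ of Theorem 1, already follows from Fact 1. Theorem 2 has the following counterpart.

**Proposition 3.** *In Theorem 3(a), suppose $n=u_1+q+1>N_2$. Outside a null set, the likelihood is bounded exactly when $Y_1b,\ldots,Y_nb$ are linearly independent for every $b\ne0$.*

In this case, boundedness has positive probability exactly when a nonsingular bilinear map $\mathbb R^n\times\mathbb R^{r_2}\to\mathbb R^{r_1}$ exists. Deciding this is a classical problem of Hopf and Stiefel; see Shapiro (2000, Chapter 12).

### 4.3 Higher-order response

For $m\ge3$ and large comparable sides, Fact 1 gives almost sure boundedness whenever $n>p$. The saturated case is governed by
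$$\sigma=\sum_{k=1}^m\left(1-\frac{u_k}{r_k}\right).$$

**Theorem 4.** *(a) If $n=p$ and $\sigma<1$, the likelihood is always unbounded.*

*For the remaining parts, let $m\ge3$, $0<\epsilon\le1/2$ and $u_k\le(1-\epsilon)r_k$ for all $k$. The rank $p$ is arbitrary.*

*(b) Suppose*
$$n\left(\frac{\epsilon}{m+1}\right)^{m-1}\frac{V}{\max_kr_k}\ \ge\ \frac12\sum_kr_k^2.\tag{4}$$
*If $\sigma\ge1$, the likelihood is almost surely bounded. If $\sigma>1$, the MLE exists almost surely.*

*(c) There is $r_0=r_0(m,\epsilon)$ such that the MLE exists almost surely for every $n\ge1$, provided $\min_kr_k\ge\max(r_0,\epsilon\max_kr_k)$ and $\sigma\ge1+\epsilon$.*

For large comparable sides, (4) holds for all $n\ge1$ when $m\ge4$, and for all $n$ above a constant when $m=3$. In these cases, $\sum_ku_k/r_k\le m-1$ is the exact condition for almost sure boundedness under a saturated design. Condition (4) cannot simply be omitted.

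**Proposition 4.** *If $m=3$, $n=p=1$, $r_2=r_3$, $u_2=u_3$ and $\sigma=1$, the likelihood is always unbounded.*

## 5 Examples

The table gives the thresholds under a saturated design for $64\times64$ responses, at the envelope dimensions used in the simulations of Li and Zhang (2017). Here $\rho(64)=12$, which explains the different behavior in the last row.

| Signal | $u_1=u_2$ | Least $n$: bounded with positive probability | Least $n$: almost surely bounded | Sufficient $n$: MLE almost surely exists |
|---|---|---|---|---|
| Square | 1 | 2 | 3 | 4 |
| Cross | 2 | 3 | 4 | 5 |
| Disk | 8 | 9 | 10 | 11 |
| Bat | 14 | 16 | 16 | 17 |

For $256\times64$ EEG recordings and a saturated design, the almost sure threshold is $6$ when $u_1=u_2=1$, and $13$ when $u_1=u_2=8$. For $30\times36\times30$ images with $u_k\le r_k/2$, condition (4) holds once $n\ge111$, and the MLE then exists almost surely however many covariates are used.

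The envelope can matter even for one predictor. With $100\times64$ responses, $p=1$ and $n=3$, the likelihood without an envelope is unbounded by Fact 1. By Theorem 3(b), it is almost surely bounded when $u_1=u_2=1$, but not when $u_1=u_2=2$.

## 6 Discussion

For a vector response, the envelope does not lower the sample size that the likelihood requires. For a tensor response it does, because entries outside the core carry information about the material covariances $\Omega_k$. An initial estimate computed from least squares residuals discards all of this information when $p=n$.

Our results concern boundedness and existence only. We claim neither uniqueness nor consistency, and when predictors outnumber subjects, $B$ enters the likelihood only through the fitted means. For square responses with $w\le r/2-1$, we have not decided whether the supremum is almost surely attained at $n=p=w+2$. Exact thresholds for rectangular responses outside (3), and for small or very unbalanced higher-order tensors, are also left open.

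## References

Adams, J. F. (1962). Vector fields on spheres. *Ann. Math.* 75, 603–632.

Adams, J. F., Lax, P. D. and Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.* 16, 318–322.

Améndola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5, 304–337.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Statist.* 20, 263–270.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* 20, 927–1010.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5, 338–365.

Derksen, H., Makam, V. and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma* 10, e50.

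Ding, S. and Cook, R. D. (2018). Matrix variate regressions and envelope models. *J. R. Stat. Soc. B* 80, 387–408.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49, 2721–2754.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64, 105–123.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* 24, 386–407.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Kac, V. G. (1980). Infinite root systems, representations of graphs and invariant theory. *Invent. Math.* 56, 57–92.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

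Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. *J. Amer. Statist. Assoc.* 112, 1131–1146. We follow the version arXiv:1501.07815.

Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65, 46–64.

Shapiro, D. B. (2000). *Compositions of Quadratic Forms*. de Gruyter.

Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149, 92–113.

Sumi, T., Sakata, T. and Miyazaki, M. (2013). Typical ranks for $m\times n\times(m-1)n$ tensors with $m\le n$. *Linear Algebra Appl.* 438, 953–958.

## Supplementary Materials

In the matrix case we write $(r,s,u,v)=(r_1,r_2,u_1,u_2)$. For a block, put
$$a=\dim\mathcal A,\qquad c=\dim\mathcal C,\qquad e=r-a,\qquad d=s-c.$$
Its size exceeds one exactly when any of the following equivalent inequalities holds:
$$e<\kappa c,\qquad \kappa d<a,\qquad de<ac.\tag{5}$$
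Replacing $\mathcal A$ and $\mathcal C$ by nonzero subspaces gives another block.

### S1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Choose an orthonormal eigenbasis $O_k$ of $\Sigma_k$ whose first $u_k$ vectors span $\operatorname{span}(\Gamma_k)$. In these bases the precision matrix is diagonal, with entries $e^{x(i)}/\tau$ for a weight $x$ and some $\tau>0$. Every triple $(O,x,\tau)$ occurs.

The optimal means fit the core of each $Z_j^O$ exactly. Up to constants, the negative log-likelihood is then
$$V\log\tau+\frac{F(O,x)}{n\tau},\qquad F(O,x)=\sum_iW_i(O)e^{x(i)}.$$
After minimizing over $\tau$, the likelihood is unbounded exactly when $\inf F=0$. The MLE exists if $F$ attains a positive minimum.

If $x<0$ on $S(O)$, then $F(O,tx)\to0$ as $t\to\infty$. Conversely, suppose $F(O^{(t)},x^{(t)})\to0$, and pass to a subsequence with $O^{(t)}\to O$. Each $W_i$ is continuous, so $x^{(t)}<0$ on $S(O)$ for large $t$.

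Under the hypothesis of the second assertion, $\inf F>0$. Suppose a minimizing sequence has $\|x^{(t)}\|\to\infty$. Along a subsequence, $O^{(t)}\to O$ and $x^{(t)}/\|x^{(t)}\|\to x\ne0$. Some $i\in S(O)$ has $x(i)>0$, which forces $F\to\infty$. Hence minimizing sequences are bounded, and the minimum is attained. ∎

**Proof of Proposition 2.** A rectangle of positions disjoint from $S(O)$ gives a block. Every block arises in this way. Indeed, choose $\mathcal A'\subseteq\mathcal A$ of dimension $\min(a,u)$ whose orthogonal complement in $\mathcal A$ lies in the left kernel. Extend $\mathcal A'$ to dimension $u$ by directions orthogonal to $\mathcal A$, take the result as $\operatorname{span}(\Gamma_1)$, and choose an adapted basis $O_1$. Do the same for $\mathcal C$.

Given an $a\times c$ rectangle disjoint from $S(O)$, let $x_1,x_2$ be the centered indicators of its rows and columns. Outside the rectangle, $x(i)\le1-a/r-c/s$. So a block of size greater than one makes the likelihood unbounded.

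For the other direction, take a weight $x$ and relabel indices so that $x_1,x_2$ are nonincreasing. The step function
$$\phi(\omega)=x_1(\lceil r\omega\rceil)+x_2(\lceil s(1-\omega)\rceil),\qquad 0<\omega<1,$$
has integral zero. Thus $\phi(\omega)\ge0$ at some irrational $\omega$. Then $x\ge0$ on the leading $\lceil r\omega\rceil\times\lceil s(1-\omega)\rceil$ rectangle, whose size exceeds one. If $x<0$ on $S(O)$, this rectangle gives a block.

Now suppose only that $x\ne0$ and $x\le0$ on $S(O)$. If $\phi>0$ on an interval, the same construction gives a block. Otherwise $\phi=0$ almost everywhere, and its two terms jump at a common point $\omega=a/r=1-c/s$. Then $x_1(a)+x_2(c)>0$, which gives a block of size one. Proposition 1 completes the proof. ∎

### S2 Two lemmas

The first lemma is the dimension count familiar from the theory of general representations (Schofield, 1992).

**Lemma 1.** *Suppose linear subspaces of codimension $h$ in the data space depend smoothly on a point of a manifold of dimension less than $h$. Then their union is a null set. In particular, almost surely, all $n$ tensors vanish on a product of subspaces of dimensions $a_k\ge1$ only if $n\prod_ka_k\le\sum_ka_k(r_k-a_k)$.*

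*Proof.* The union is a smooth image of a vector bundle whose dimension is less than that of the data space. For the second statement, use a product of Grassmannians. ∎

For matrices, we call such a product with dimensions $y,z$ a $y\times z$ *zero*. Almost surely, it can occur only if
$$n\le f(y,z):=\frac{r-y}{z}+\frac{s-z}{y}.\tag{6}$$
A block contains an $(a-u)\times c$ zero if $a>u$, and an $a\times(c-v)$ zero if $c>v$.

**Lemma 2.** *Let $h>D+w$. Let $L_0(t)$ be a fixed $h\times D$ matrix, linear in $t\in\mathbb R^\alpha$, of rank $D$ at the first basis vector $e_1$; here $D=0$ is allowed. Let $L(t)$ be an $h\times g$ matrix, linear in $t$, whose coefficients have an everywhere positive density. If*
$$g\le w+\frac{\alpha-1}{h-D-w},$$
*then with positive probability $[L_0(t),L(t)]$ has rank at most $D+w$ for some $t\ne0$.*

*Proof.* This is trivial if $g\le w$. Otherwise, choose the first $w$ columns of $L$ so that, together with $L_0$, they span a space $K$ of dimension $D+w$ at $t=e_1$. Choose the other $g-w$ columns to vanish at $e_1$ and to map $e_1^\perp$ onto $(K^\perp)^{g-w}$. The hypothesis makes this possible.

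For $t=e_1+t'$ with small $t'\in e_1^\perp$, and for $L$ near this choice, project the last $g-w$ columns onto $K^\perp$ along the span of the first $D+w$. This smooth map vanishes at the base point, and its derivative in $t'$ is onto. By the implicit function theorem, it has a zero for every nearby $L$. ∎

### S3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** If $\nu\ge1$, then $E_1$ is almost surely invertible. Every block then has $a+c\le r$.

Let $\nu=0$. If $u+v>r$, any pair of subspaces of dimensions $u,v$ is a block of size greater than one. So assume $u+v\le r$ and, after transposing, $u=w$.

Suppose $n\le w+(r-1)/(r-w)$. By Lemma 2, with positive probability $[Z_1b,\ldots,Z_nb]$ has rank at most $w$ for some $b\ne0$. Then $(\mathbb R^r,\operatorname{span}(b))$ is a block of size greater than one.

Conversely, shrink a block of size greater than one until $a+c=r+1$. Then $a>u$ or $c>v$. Shrinking again if necessary, we obtain a $y\times z$ zero with $y,z\ge1$ and $y+z=r+1-w$. By (6), almost surely,
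$$n\le2+(w-1)\left(\frac1y+\frac1z\right)\le2+(w-1)\left(1+\frac1{r-w}\right)=w+\frac{r-1}{r-w}.\tag{7}$$

For existence, let $u+v<r$. A block of size at least one similarly gives a zero with $y+z=r-w$. Inequality (7), with $w+1$ in place of $w$, excludes this under the stated condition. ∎

**Proof of Theorem 2.** Again take $u=w$, and note that the $Z_j$ and the $Y_j$ have the same linear combinations. If $n\le w$, then $(\mathbb R^r,\operatorname{span}(b))$ is a block for every $b\ne0$, which proves (a). If $n=w+1$, the same holds for any $b\ne0$ in the kernel of a nontrivial combination.

Now let $n=w+1$, let every nontrivial combination be invertible, and suppose there is a block with $a+c=r+1$. Take the $y\times z$ zero from the preceding proof. If $y=1$ or $z=1$, then $n$ vectors of the form $Y_j^{\mathsf T}b$ or $Y_jb$ lie in a space of dimension $w<n$. This contradicts invertibility. Hence $y,z\ge2$, and (7) almost surely forces $w=1$ or $y=z=2$.

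If $w\ge2$ and $y=z=2$, then $r=w+3\ge2w$. So $(r,n)$ is $(5,3)$ or $(6,4)$, and Fact 3 excludes both.

If $w=1$, then $Y_1^{-1}Y_2$ has no real eigenvalue, so all its invariant subspaces have even dimension. An $(r-z)\times z$ zero gives an invariant subspace of dimension $z$, and this is trivially so for $z=0$ or $r$. The block contains such zeros with $z=c$ and with $z=c-1$, a contradiction.

This proves the characterization in (b). The invertibility condition is open, and by Fact 3 it can hold exactly when $n\le\rho(r)$. Its probability is less than one by Theorem 1. ∎

Fact 3 enters in a similar way in the study of typical ranks of real tensors (Sumi et al., 2013).

### S4 Proofs of Theorem 3 and Proposition 3

In this section $k=q+1=\lceil\kappa\rceil\ge2$. By (5), a block of size greater than one has $e\le kc-1$ and $d\le a-1$.

**Lemma 3.** *Assume (3), $\nu<\kappa$, $n\ge u+k$ and $n>N_2$. Let $1\le a\le r$ and $1\le c\le s$ satisfy (5).*

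*(i) If $a\le u$, then $c>v$, and $n>f(a,c-v)$ unless $c=s$.*

*(ii) If $a>u$, then $n>f(a-u,c)$ unless $c=1$.*

*Proof.* Since $r-1\ge qs$ and $\nu\le q$, we have $N_2\ge v+q$. Thus $n\ge k+w$, where $w=\max(u,v)$.

(i) Here $d<u/\kappa\le s/4$, so $z=c-v>s/2\ge2v$. Suppose $d\ge1$. Then $a>\kappa$, and
$$f(a,z)=\frac ez+\frac{d+v}a<\kappa+\frac\kappa2+\frac1\kappa+\frac va<k+\frac12+\frac a2+\frac wa.$$
For $a\ge3$, this is at most $k+w$, because $w\ge a$.

For $a=2$, we have $d=1$, $k=2$, $w\ge2$ and $e\le2z+2v-1$. Therefore $f(a,z)<3+(v+1)/2$, which is at most $k+w$ unless $v=2$. If $v=2$, then $z\ge5$, and $f(a,z)\ge4$ forces $e=2z+3$, that is, $r=2s-1$. In that case $N_2\ge4$, so $n\ge5>f(a,z)$.

(ii) Let $c\ge2$ and $y=a-u$. Then
$$f(y,c)=\frac{u+e}c+\frac dy\le k+\frac{u-1}c+\frac dy,\qquad d\le y+u-1.$$
We distinguish three cases.

*Case $y\ge2$.* The display gives $f\le k+u$, with equality only if $e=kc-1$ and $d=a-1$. But then $de<ac$ would give $c>(a-1)\{(k-1)c-1\}\ge2(c-1)$, which is false. So $f<k+u\le n$.

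*Case $y=1$, $d\le1$.* The display gives $f<k+u$ unless $d=u=1$. In that event $\kappa<2$, so $k=2$ and $f=1+(r-1)/(s-1)\le3$. Equality requires $r=2s-1$, and then (3) gives $v\ge2$ and $n\ge4$.

*Case $y=1$, $d\ge2$.* Here $u\ge d$ and $a\le3u/2\le3r/8$. Hence $d<3s/8$, and so $c\ge d+2$. Put $g=u-d\ge0$. If $f\ge k+u$, then $e\ge c(2+g)-u$. Combined with $de<ac$, this yields
$$du>c(d-1)(g+1)\ge d^2(g+1)\ge du,$$
a contradiction. ∎

**Proof of Theorem 3(a) and Proposition 3.** We first construct blocks.

Suppose $Y_1b,\ldots,Y_nb$ lie in a space $K$ of dimension $u+q$, for some $b\ne0$. Since $\nu\le q$, some $q$-dimensional $K_0\subseteq K$ contains all $E_jb$. Then $(K_0^\perp,\operatorname{span}(b))$ is a block, and its size exceeds one because $q<\kappa$. By Lemma 2, this happens with positive probability if $n\le N_1$.

Next, condition on the $E_j$. Their common left kernel has dimension at least $r-\nu s\ge1$. The inequality $n\le N_2$ is equivalent to
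$$p\le v+\frac{r-\nu s-1}{s-v}.\tag{8}$$
Under (8), Lemma 2 gives with positive probability a nonzero $b$ in that kernel with $\operatorname{rank}[Z_1^{\mathsf T}b,\ldots,Z_p^{\mathsf T}b]\le v$. Then $(\operatorname{span}(b),\mathbb R^s)$ is a block of size greater than one.

For the converse, assume $n\ge u+k$ and $n>N_2$. By Lemma 3 and (6), almost surely every block of size greater than one has $c=s$, or has $a>u$ and $c=1$.

If $c=s$, the $E_j$ vanish on $\mathcal A\times\mathbb R^s$, and the $Z_j$ vanish on the product of $\mathcal A$ with a space of dimension $s-v$. Lemma 1 requires
$$\nu as+pa(s-v)\le a(r-a)+v(s-v).$$
Dividing by $a\ge1$ gives (8), contrary to $n>N_2$.

If $c=1$, then $e\le q$. The $(a-u)\times1$ zero gives $b\ne0$ for which the $Y_jb$ span at most $u+q$ dimensions. Together with the first construction, this proves Proposition 3. Moreover, (6) requires
$$n\le f(a-u,1)=u+e+\frac{s-1}{r-u-e}\le N_1.\tag{9}$$
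Since $n>N_1$ implies $n\ge u+k$, part (a) follows. ∎

**Proof of Theorem 3(b).** Write $(T_-,T,T_+)=(t_{j-1},t_j,t_{j+1})$. Then $T_-\ge1$, $T\ge2$ and $T_+\ge\nu+1\ge3$. Also
$$(r,s)=\alpha(T,T_-)+\beta(T_+,T),\qquad \alpha\ge0,\quad\beta=sT-rT_-\ge1.$$
The definition of a block is invariant under invertible changes of basis. We may therefore condition on the $E_j$ and put them in the form of Fact 2.

*Sufficiency.* Let $\alpha\ge1$. Under (ii), let $\mathcal C$ be spanned by the columns of one $T_+\times T$ summand, and $\mathcal A$ by the rows of all other summands. The left rank is at most $pT\le u$, and the right rank is at most $T\le v$. The size exceeds one because $T_+<\kappa T$.

Under (i), for nonzero $t\in\mathbb R^\alpha$ take $\mathcal A=\mathbb R^T\otimes t$ and $\mathcal C=(\mathbb R^{T_-}\otimes t)^\perp$, where $t$ combines the $\alpha$ equal summands. The $E_j$ vanish on this pair, its size exceeds one, and the left rank is at most $T\le u$. The right rank is the dimension of $\sum_jZ_j^{\mathsf T}\mathcal A$ modulo $\mathbb R^{T_-}\otimes t$. By Lemma 2 with $(h,D,g,w)=(s,T_-,pT,v)$, with positive probability this is at most $v$ for some $t$.

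*Necessity.* Consider a block of size greater than one. Every $E_j^{\mathsf T}$ maps $\mathcal A$ into $\mathcal C^\perp$, which has dimension $d$. Intersect this pair of spaces with the successive partial sums of summands, and project each intersection onto the last summand. This splits $(a,d)$ into pairs $(a_h,d_h)$, one for each summand.

Both shapes of summand satisfy the inequality in Fact 1, so neither summand vanishes on a rectangle of size greater than one. For a summand of shape $\rho_1\times\rho_2$, this means $a_h/\rho_1\le d_h/\rho_2$. Summing these inequalities, and those for the complementary dimensions, gives $aT_-\le dT$ and $eT\ge cT_+$. Together with (5) and $T^2-T_-T_+=1$, we obtain
$$(a,d)=i(T,T_-)+l(T_+,T),\qquad(e,c)=i'(T,T_-)+l'(T_+,T),$$
with integers $i,l'\ge1$ and $i',l\ge0$. In particular, $\alpha=i+i'\ge1$. Substitution gives
$$M:=ae+cd-\nu ac=(i+\nu l)i'+ll'<(i+\nu l)(i'+l').\tag{10}$$

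Each restricted $Z_j$ has rank at most $\min(u,v)$. The left and right ranks are therefore at most $u'=\min(u,pv)$ and $v'=\min(v,pu)$. Apply Lemma 1 to $\mathcal A$, $\mathcal C$ and a subspace of $\mathcal C$ of codimension $v'$. There are $\nu ac+pa(c-v')$ equations and $ae+cd+v'(c-v')$ parameters. This count and its transpose give, almost surely,
$$(pa-v')(c-v')\le M\ \text{ if }c>v',\qquad(pc-u')(a-u')\le M\ \text{ if }a>u'.\tag{11}$$
If $pT\le v'$, then (i) holds, and if $pT\le u'$, then (ii) holds. Assume from now on that $u',v'\le pT-1$.

If $p=1$, then $a-v'\ge i+\nu l$ and $c-v'\ge i'+l'$. This contradicts (10) and (11). So $p\ge2$. Since the size exceeds one, $a>r/2$ or $c>s/2$.

If $a>r/2$, then $a-u'>a/2$ by (3). Also $M\le a(i'+l'/3)$, while
$$pc-u'\ge2(c-T)+1\ge2i'+4l'-3\ge2i'+l'.$$
This contradicts (11).

Hence $c>s/2$, so $c-v'>c/2$. By (10), $M<(i+\nu l)c$. Unless $(i,l)=(1,0)$, we have
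$$pa-v'\ge2(a-T)+1\ge4(i-1)+2(\nu+1)l+1\ge2(i+\nu l),$$
again contradicting (11). Thus $(a,d)=(T,T_-)$, and (11) becomes
$$(pT-v')(s-T_--v')\le\alpha-1.$$
If $T>u$, the first factor is at least $p\ge2$. The left side then exceeds $c=s-T_->\alpha-1$, which is impossible. So $T\le u$. Then $v'<pT\le pu$ gives $v'=v$, and (i) holds. ∎

**Proof of Theorem 3(c).** Apply (6) to the $E_j$ alone. A block of size greater than one almost surely requires $\nu\le e/c+d/a<\kappa+1/\kappa$. If $\nu=\kappa$, the square matrix $[E_1,\ldots,E_\nu]$ is almost surely invertible, so every block has $e\ge\nu c$, contrary to (5). ∎

**Proof of Theorem 3(d).** The saturated model with dimensions $(u+1,v+1)$ has an almost surely bounded likelihood by (a). It contains our model, so blocks of size greater than one are excluded.

A block of size one has $a<r$ and $c<s$. We apply Lemma 3 with dimensions $(u+1,v+1)$ and $\nu=0$, and let $N_1,N_2$ refer to these values.

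If $a>u$, apply it to $(a+1,c)$. This gives $n>f(a-u,c)$; when $c=1$, use instead the bound $f\le N_1$ from (9).

If $a\le u$, apply it to $(a,c+1)$. This gives $c>v$ and $n>f(a,c-v)$; when $c+1=s$, use instead $f(a,s-v-1)\le f(1,s-v-1)=N_2$.

In both cases (6) excludes the block, and Proposition 2 applies. ∎

### S5 Proofs of Theorem 4 and Proposition 4

**Proof of Theorem 4(a).** Take $x_k(i_k)=\mathbf 1\{i_k\le u_k\}-u_k/r_k$. Outside the core, $x(i)\le\sigma-1<0$. When $\nu=0$, the set $S(O)$ lies outside the core, so Proposition 1 applies. ∎

**Proof of Theorem 4(b).** At a position outside both the core and $S(O)$, all $n$ tensors vanish. Apply Lemma 1 to the product of the orthogonal groups, once for each set of positions. Almost surely, for all $O$,
$$\#\{i\notin\text{core}:i\notin S(O)\}<\frac1{2n}\sum_kr_k^2.\tag{12}$$
We show that every weight is nonnegative at too many positions outside the core for all of them to be missing from $S(O)$.

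Put $\pi_k=(1-u_k/r_k)/\sigma$, so that $\sum_k\pi_k=1$. Let $\lambda_k$ be uniform on $\{u_k+1,\ldots,r_k\}$, and define
$$\mu_k(h)=\frac{1-\sigma^{-1}\mathbf 1\{h>u_k\}}{(1-\pi_k)r_k},\qquad h=1,\ldots,r_k.$$
Because $\sigma\ge1$, this is a probability distribution, and $\pi_k\lambda_k+(1-\pi_k)\mu_k$ is uniform. Moreover,
$$1-\pi_k\ge\frac{(m-1)\epsilon}{1+(m-1)\epsilon}\ge\epsilon.$$
Thus all atoms of $\lambda_k$ and $\mu_k$ are at most $1/(\epsilon r_k)$.

Let $P_l$ be the product of $\lambda_l$ in mode $l$ and $\mu_k$ in each other mode $k$, and let $P=\sum_l\pi_lP_l$. Then $P$ is supported outside the core and has uniform marginals. Every weight $x$ has mean zero under $P$, so it has nonnegative mean under some $P_l$.

Center each $x_k$ under this $P_l$, and let $L\ge0$ be the largest centered value on the supports, taken over all modes. A centered random variable bounded above by $L$ is at least $-L/m$ with probability at least $1/(m+1)$. Fix a mode and an index attaining $L$. In each other mode $k$, at least $\epsilon r_k/(m+1)$ indices in the support have centered value at least $-L/m$. This produces at least
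$$\left(\frac{\epsilon}{m+1}\right)^{m-1}\frac V{\max_kr_k}$$
positions outside the core at which $x(i)\ge\mathbb E_{P_l}x+L/m\ge0$. By (4) and (12), one of them lies in $S(O)$. Boundedness follows from Proposition 1.

Now let $\sigma>1$ and $x\ne0$. If $x$ has positive mean under some $P_l$, use that $l$. Otherwise all these means are zero. Choose $k$ with $x_k$ nonconstant and use any $l\ne k$. Since $\mu_k$ has full support, $L>0$. In either case the positions above have $x(i)>0$, so the MLE exists. ∎

**Proof of Theorem 4(c).** For $m\ge4$, condition (4) holds when $r_0$ is large. Let $m=3$, and suppose that $x\ne0$ satisfies $x\le0$ on $S(O)$. Scale $x$ so that $\max_{k,h}x_k(h)=1$, and put
$$\Delta=\max_k\frac1{r_k}\sum_h|x_k(h)|,\qquad\delta=\frac{\epsilon^2}8,\qquad\eta=1-\frac1\sigma\ge\frac\epsilon2.$$

Suppose first that $\Delta>\delta$, with the maximum attained in mode $k$. We have $(1-\pi_k)\mu_k(h)\ge\eta/r_k$ for all $h$. Also, $\mathbb E|X+t|\ge\mathbb E|X|/2$ for every centered $X$ and constant $t$. Conditioning on the other coordinates under each $P_l$ with $l\ne k$ therefore gives $\mathbb E_P|x|\ge\eta\delta/2$.

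Since $\mathbb E_Px=0$ and $x\le3$, it follows that $P(x>0)\ge\eta\delta/12$. All atoms of $P$ are at most $1/(\epsilon^3V)$. So $x>0$ at no fewer than $\eta\delta\epsilon^3V/12$ positions outside the core. For large $r_0$, this contradicts (12).

Suppose next that $\Delta\le\delta$. Relabel the modes so that $x_1(h)=1$ for some $h$ and $r_2\le r_3$. For $k=2,3$, at most $2\delta r_k$ indices have $x_k\le-1/2$. Delete those rows and columns from slice $h$. On what remains, $x>0$, so every data tensor vanishes there outside the core. Slice $h$ of $Z_1^O$ therefore has rank at most
$$u_2+2\delta(r_2+r_3)\le(1-\epsilon/2)r_2.$$
Thus $Z_1$ vanishes on a product of subspaces of dimensions $(1,g,r_3)$ with $g\ge\epsilon r_2/2$. Lemma 1, applied to $Z_1$ alone, requires $gr_3\le r_1-1+g(r_2-g)$, and hence $g^2<r_1$. This fails for large $r_0$.

Almost surely, then, no such $O$ and $x$ exist, and Proposition 1 gives the MLE. ∎

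**Proof of Proposition 4.** Take $O_1=I$, and choose $O_2,O_3$ from a singular value decomposition of the first slice of $Z_1$, so that this slice is diagonal. Use the weight from the proof of Theorem 4(a), with $\mathbf 1\{i_1=1\}-1/r_1$ added to $x_1$. At a position where exactly $g$ of the indices satisfy $i_k>u_k$,
$$x(i)=1-g+\mathbf 1\{i_1=1\}-1/r_1.$$
On $S(O)$ we have $g\ge1$, and $g=2$ whenever $i_1=1$. Hence $x<0$ on $S(O)$, and the likelihood is unbounded by Proposition 1. ∎
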